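# SUBFACTORIAL TREE SEARCH FOR QUADRATIC ASSIGNMENT ON RECTILINEAR GRIDS WITH PERTURBED FLOWS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Laying out $n$ departments on a rectangular grid, with travel along aisles, is a classical quadratic assignment problem. The running times proved for exact methods on such problems are fixed powers of $n!$.

In this paper we show that errors in the flow data remove this growth. Let arbitrary flows of absolute value at most 1 be perturbed by independent normal errors of standard deviation $\sigma\le1$. On every planar grid with rectilinear distances, a tree search then solves the problem in at most $(C\log^7n/\sigma^2)^n$ expected arithmetic steps. This is $(n!)^{o(1)}$ whenever $\sigma\ge n^{-o(1)}$. For problems whose data are independent draws from fixed bounded distributions, a second tree search takes $(n!)^{1/4+o(1)}$ steps with probability tending to one. Both algorithms return an optimal solution on every input and use polynomial storage.

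## I. INTRODUCTION

The quadratic assignment problem, in the form of Koopmans and Beckmann, concerns $n$ plants and $n$ locations. Given location costs $c_{ij}$, symmetric flows $f_{ik}$ and symmetric distances $d_{jq}$, we seek a permutation $\pi$ which minimizes

$$Z(\pi)=\sum_i c_{i\pi(i)}+\sum_{i<k}f_{ik}\,d_{\pi(i)\pi(k)}.\tag{1}$$

We write $Z^*$ for the minimum. Adding one constant to all flows changes (1) by a constant, so the flows may have either sign.

Pierce and Crowston [13] call a procedure *reliable* if, when run to completion, it is certain to produce an optimal solution. Nugent, Vollmann and Ruml [12], whose test problems are rectilinear grids, had concluded that attention should turn to heuristics. Pierce and Crowston responded with three classes of reliable tree search. They left open how efficient such searches can be, and suggested that the answer would depend on the form of the problem.

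The present status may be summarized as follows. Recent codes use semidefinite bounds but still branch on individual assignments [10]. The method of Williams [21] solves problems with polynomially bounded integer data in $(n!)^{\omega/3+o(1)}$ steps and exponential storage, where $\omega$ is the exponent of matrix multiplication. Under the exponential time hypothesis, no algorithm solves all problems in $(n!)^{o(1)}$ steps [4]. For locations on a line, dynamic programming takes $2^{O(n)}$ steps [11], but on a square grid this device leaves the row of every plant to be guessed. Random data do not make the usual searches small: Dyer, Frieze and McDiarmid [6] proved that single-assignment branching with a standard linear programming bound needs at least $n^{(1/4-o(1))n}$ nodes on uniformly random problems.

We study the layout problem in the smoothed model of Spielman and Teng [15], in which an adversary chooses the data and the flows are then perturbed. Fix a dimension $p\ge2$. Call locations $z_1,\dots,z_n$ *$\kappa$-regular* if:

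* they lie in a box $[0,m_1)\times[0,m)^{p-1}$ of volume at most $\kappa n$, where $1\le m_1\le m$ are powers of two; and
* no half-open unit cube of the integer lattice contains more than $\kappa$ of them.

Every full rectangular grid in the plane is 4-regular, whatever its shape. Floor plans occupying a fixed fraction of such a grid are $O(1)$-regular. Distances are rectilinear, $d_{jq}=\|z_j-z_q\|_1$, as in [12] and [20].

Throughout, $L=\log_2n$, and constants depend only on $p$ except in Section V. A *step* is an arithmetic operation, comparison or square root on real numbers. Storage is counted in numbers.

**THEOREM 1:** *For problem (1) with $\kappa$-regular locations and rectilinear distances there is a reliable algorithm, using polynomial storage, with the following property. Let the $c_{ij}$ be arbitrary, and let*
$$f_{ik}=f^0_{ik}+\sigma\gamma_{ik}\qquad(i<k),$$
*where $|f^0_{ik}|\le1$, $0<\sigma\le1$, and the $\gamma_{ik}$ are independent standard normal variables. Then the expected number of steps is at most*
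$$\left(C\kappa^{p+4}L^{3p+1}\sigma^{-p}\right)^n.$$

To our knowledge this is the first bound of the form $(n!)^{o(1)}$ for square grids, even with purely random flows.

The other standard family of test problems has no geometry: its distances are drawn independently as well [17]. We treat it together with the general problem, in which a cost $s(ij,kq)=s(kq,ij)$ is charged for each pair of assignments.

**THEOREM 2:** *Suppose that $c_{ij}=0$ and that either*

*(a) the pair costs are independent draws from a fixed distribution, or*

*(b) the flows and distances in (1) are mutually independent draws from two fixed distributions.*

*Assume that these distributions are bounded and nonconstant, with known means. Then a reliable tree search with polynomial storage finishes in $(n!)^{1/4+o(1)}$ steps with probability tending to one.*

The algorithm of Theorem 1, given in Section II, assigns all plants to large regions and then repeatedly halves the regions. Section III develops its bounds. They combine the enumeration of a few linear statistics, as in approximation schemes for dense problems [2, 8], with the halving recursion of Gurevich and Shelah [9].

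The main new step is in Section IV. Isolation arguments in smoothed analysis control the gap between the best solutions [3]. We need instead to count, at every scale, the nodes which contain a nearly optimal solution. We do so by attaching to each node a small shift of the flows, formed from a projection matrix of low rank. Theorem 2 is proved in Section V.

## II. A REGION-ASSIGNMENT ALGORITHM

We may assume that $n$ is large and $\kappa<n$, since otherwise complete enumeration satisfies Theorem 1. Thus $m\le n^2$.

For a width $w\in\{m,m/2,m/4,\dots,1\}$, cut the box at the multiples of $w$ along each axis. The cuts along one axis divide the box into *slabs*. All the cuts together divide it into *cells*, each of volume
$$b_w=\min(w,m_1)\,w^{p-1}.$$
There are at most $r_w$ slabs in all, and a slab of any axis other than the first holds at most $N_w$ locations, where
$$r_w=pm/w,\qquad N_w=\kappa wm_1m^{p-2},\qquad r_wN_w\le p\kappa^2n.\tag{2}$$

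A *node* of width $w$ assigns every plant to a cell, each cell receiving as many plants as it has locations. We identify a node with the set of permutations consistent with it. The nodes of one width partition the permutations, so there are at most $n^n$ of them. Each has at most $2^{pn}$ children of width $w/2$.

The tree starts at $w=m$ and ends at the smallest $w$ with $b_w\ge\kappa L$. It has at most $2L+1$ levels. A cell of the last level holds at most $2^p\kappa^2L$ locations, so a node of that level contains at most
$$(2^p\kappa^2L)^n\tag{3}$$
permutations. If no width satisfies $b_w\ge\kappa L$, then $n\le\kappa^2L$ and we enumerate directly.

For a set $S$ of plants let $F_S$ be its symmetric flow matrix, with zero diagonal. For a node $X$ of width $w$ define
$$\Phi(X)^2=\sum_S\|F_S\|_F^2,\qquad e(X)=pL^2w\sqrt n\,\Phi(X).\tag{4}$$
Here $\|\cdot\|_F$ is the Frobenius norm, and $S$ runs over the sets of plants which $X$ places in the individual slabs of axes $2,\dots,p$.

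**LEMMA 1:** *For arbitrary flows and any node $X$, one can compute in $2^{O(n)}$ steps and polynomial storage a number $B(X)$ and a permutation $\pi_X\in X$ such that*
$$B(X)\le\min_{\pi\in X}Z(\pi)\le Z(\pi_X)\le B(X)+2e(X).\tag{5}$$

The proof is in Section III. The search proceeds level by level, beginning with the root, which is live.

1. Evaluate every child of a live node of the preceding level.
2. Let $Z_w$ be the least value $Z(\pi_X)$ obtained at this level. Declare $X$ *live* if $B(X)\le Z_w$.
3. At the last level, enumerate the permutations in the live nodes and return the best.

A node containing an optimal permutation has $B(X)\le Z^*\le Z_w$. By induction it is evaluated and remains live, so the algorithm is reliable.

Only the numbers $Z_w$ need be stored. The live nodes can be regenerated from them by depth-first search, at the cost of a further factor $O(L)$ in time.

Suppose that $e(X)\le\eta$ for every node of width $w$. Applying (5) to a node containing an optimum gives $Z_w\le Z^*+2\eta$. Applying it again gives
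$$Z(\pi_X)\le Z^*+4\eta\quad\text{for every live node }X\text{ of width }w.\tag{6}$$

## III. COMPUTATION OF THE BOUNDS

PROOF OF LEMMA 1: We construct a function $\tilde Z$ with $|Z-\tilde Z|\le e(X)$ on $X$, and minimize it exactly. If $\pi_X$ is a minimizer, then $B(X)=\tilde Z(\pi_X)-e(X)$ satisfies (5). By a *linear* function we mean one of the form $\sum_ic'_{i\pi(i)}$.

**The quadratic terms.** Consider an axis other than the first. If two plants lie in different slabs, their order along the axis is fixed by $X$, and their separation is linear.

Let $S$ be the set of plants in one slab, and let $y_i\in[0,w)$ be the offset of plant $i$ within the slab. Let $v(t)\in\{0,1\}^S$ have entries $v_i(t)=1$ if $y_i>t$ and $0$ otherwise. Then
$$|y_i-y_k|=y_i+y_k-2\int_0^wv_i(t)v_k(t)\,dt.$$
Consequently, on $X$,
$$Z(\pi)=\text{linear}+\sum_{i<k}f_{ik}\bigl|z^1_{\pi(i)}-z^1_{\pi(k)}\bigr|-\sum_S\int_0^wv(t)^TF_S\,v(t)\,dt,\tag{7}$$
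where $z^1$ denotes the first coordinate. Only the last sum will be approximated. It vanishes if $\Phi=\Phi(X)$ is zero. Otherwise put $\Lambda=L\Phi/\sqrt n$.

**The approximation.** For each $S$ write
$$F_S=\sum_g\lambda_g\,gg^T+R_S,$$
where the vectors $g$ are orthonormal, $\sum_g\lambda_g^2\le\|F_S\|_F^2$, and $\|R_S\|_F\le\Lambda$. Jacobi's method gives such a decomposition after $O(n^2L)$ rotations, since each rotation removes at least a fraction $2/n^2$ of the off-diagonal sum of squares.

Discard $R_S$ and all terms with $|\lambda_g|\le\Lambda$. Since $|v(t)|^2\le|S|$, the integral for $S$ changes by at most $2\Lambda|S|w$.

Put each remaining $g$ in the class $j\ge1$ for which $2^{j-1}\Lambda<|\lambda_g|\le2^j\Lambda$. As $|\lambda_g|\le\Phi\le\Lambda\sqrt n$, there are at most $L/2+1$ classes. For class $j$, divide $[0,w)$ into $2^j$ equal intervals $I$. Let $\bar v(t)$ be the average of $v$ over the interval containing $t$, and let $\mu_{g,I}$ be the value of $g\cdot\bar v$ on $I$. Then
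$$\int_0^w(g\cdot v)^2dt=\sum_I|I|\,\mu_{g,I}^2+\int_0^w\bigl(g\cdot(v-\bar v)\bigr)^2dt.\tag{8}$$
Each $v_i$ differs from $\bar v_i$ on at most one interval. By Bessel's inequality, the last term of (8), summed over the class, is therefore at most $|S|w/2^j$. Discarding these terms costs at most $\Lambda|S|w$ per class.

What remains of the last sum in (7) is $\sum_{S,g,I}\lambda_g|I|\mu_{g,I}^2$. Summing over the retained vectors of all slabs, we see that the number of statistics $\mu_{g,I}$ is at most
$$\sum_g\frac{2|\lambda_g|}{\Lambda}\le\frac{2\Phi^2}{\Lambda^2}=\frac{2n}{L^2}.\tag{9}$$

Each statistic is linear, with coefficients in $[-1,1]$, and has absolute value at most $\sqrt n$. Round the coefficients to multiples of $n^{-2}$. Each statistic changes by at most $1/n$, and its square by at most 1. By (9) the resulting error is at most $w\sum_g|\lambda_g|\le\Lambda nw$.

This defines $\tilde Z$. Since $\sum_S|S|=(p-1)n$ and $L\ge8$,
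$$|Z-\tilde Z|\le(L/2+4)(p-1)\Lambda nw\le pL\Lambda nw=e(X).$$

**The minimization.** Give infinite cost to the assignments forbidden by $X$. After multiplication by $n^2$, the rounded statistics and their partial sums are integers of absolute value at most $n^3$. By (9), the vector of statistics, or of partial sums, has at most
$$W=(2n^3+1)^{2n/L^2}=2^{O(n/L)}$$
possible values. For each value we minimize the first two terms of (7), subject to the statistics having that value.

To do so, sort the locations by first coordinate and divide them into a left half and a right half. Try every set of plants for the left half and every value of its contribution to the statistics. The separation along the first axis between plants in different halves is now linear. We are left with two independent problems of the same kind.

The time for $h$ plants thus satisfies
$$T(h)\le2^hW\bigl(2T(\lceil h/2\rceil)+n^{O(1)}\bigr).$$
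Hence $T(n)\le4^nW^{L+1}n^{O(1)}=2^{O(n)}$. The recursion uses polynomial storage. ∎

## IV. THE NUMBER OF NODES ELABORATED

Fix a width $w$ with $b_w\ge\kappa L$. For a node $X$, let $V_X\subseteq\mathbb R^n$ be spanned by the indicator vectors of the sets of plants in the slabs of all $p$ axes. This space contains the vector of ones and has dimension at most $r_w$. Let $P^X$ be the orthogonal projection onto it. We regard the entries of $P^X$ as flows and define, for *every* permutation $\pi$,
$$\Psi_X(\pi)=\sum_{i<k}P^X_{ik}\,d_{\pi(i)\pi(k)}.\tag{10}$$
The next lemma shows that these flows are cheap on $X$, and that any one permutation is cheap for few nodes.

**LEMMA 2:** *(a) If $\pi\in X$, then $\Psi_X(\pi)\le pnw$.*

*(b) For any permutation $\pi$ and any $H\ge1$, at most $(C\kappa^2H^p)^n$ nodes $X$ of width $w$ satisfy $\Psi_X(\pi)\le Hnw$.*

PROOF: The rows of $P^X$ sum to one. Hence for every $u\in\mathbb R^n$,
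$$\sum_{i<k}P^X_{ik}(u_i-u_k)^2=|u|^2-u^TP^Xu=\operatorname{dist}(u,V_X)^2.$$
Let $u^{a,t}$ indicate the plants whose $a$th coordinate under $\pi$ exceeds $t$. Since
$$d_{\pi(i)\pi(k)}=\sum_{a=1}^p\int_0^\infty(u_i^{a,t}-u_k^{a,t})^2dt,$$
we obtain
$$\Psi_X(\pi)=\sum_{a=1}^p\int_0^\infty\operatorname{dist}(u^{a,t},V_X)^2\,dt.\tag{11}$$

For (a), let $t$ lie in a slab of axis $a$ whose set of plants is $S$. The indicator of the plants in later slabs belongs to $V_X$, and it differs from $u^{a,t}$ only on $S$. This slab therefore contributes at most $w|S|$ to (11). Summing over slabs and axes gives (a).

For (b), call the set of plants which $X$ assigns to one cell a *group*. Every vector of $V_X$ is constant on each group $A$, so
$$\operatorname{dist}(u,V_X)^2\ge\sum_A\frac1{2|A|}\sum_{i,k\in A}(u_i-u_k)^2.$$
By (11),
$$\Psi_X(\pi)\ge\sum_A\frac1{2|A|}\sum_{i,k\in A}d_{\pi(i)\pi(k)}.$$
Suppose that $\Psi_X(\pi)\le Hnw$. By averaging over $k$, we can choose a *leader* in each group so that the distances under $\pi$ from all plants to their leaders total at most $2Hnw$.

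The number $K$ of cells containing locations satisfies $K\le\kappa n/b_w\le n/L$. There are thus at most $n^K\le2^n$ lists of leaders $\ell_1,\dots,\ell_K$, indexed by these cells. Given the list, $X$ is determined by the leader of each plant.

Put $\tau=Hw$, and weight each assignment of plants to leaders by $e^{-(\text{total distance})/\tau}$. Those with total distance at most $2n\tau$ have weight at least $e^{-2n}$. Their number is therefore at most
$$e^{2n}\prod_{i=1}^n\sum_{h=1}^Ke^{-d_{\pi(i)\pi(\ell_h)}/\tau}\le\Bigl(\frac{e^2}n\sum_{h=1}^K\sum_{j=1}^ne^{-d_{j,\pi(\ell_h)}/\tau}\Bigr)^n,\tag{12}$$
by the inequality of the arithmetic and geometric means.

We estimate the inner sum one unit cube at a time. Each axis gives a factor of at most $1+2\sum_{l\ge0}e^{-l/\tau}\le5\tau$, and the factor for the first axis is also at most $m_1$. The inner sum is thus at most $\kappa(5H)^pb_w$. Since $Kb_w\le\kappa n$, the right side of (12) is at most $(e^2\kappa^2(5H)^p)^n$. This proves (b). ∎

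We can now count the nearly optimal nodes. No bound on the unperturbed data is needed for this.

**THEOREM 3:** *Let the locations be $\kappa$-regular, with rectilinear distances, and let $b_w\ge\kappa L$. Let $c$ and $f^0$ be arbitrary, let $f=f^0+\sigma\gamma$ with $\sigma>0$ and independent standard normal $\gamma_{ik}$, and fix $\eta\ge0$. The expected number of nodes of width $w$ which contain a permutation of cost at most $Z^*+\eta$ is at most $(C\kappa^2H^p)^n$, where*
$$H=p+\frac{\eta\sqrt{r_wL}}{\sigma wn^{3/2}}.\tag{13}$$

PROOF: Put $\theta=\sigma\sqrt{n/(r_wL)}$, so that $Hnw=pnw+\eta/\theta$. Let $\pi^*(f)$ be the lexicographically first optimal permutation for the flows $f$. Define two sets of flow vectors:
$$\mathcal A_X=\{f:\min_{\pi\in X}Z(\pi)\le Z^*+\eta\},\qquad\mathcal B_X=\{f:\Psi_X(\pi^*(f))\le Hnw\}.$$
By Lemma 2(b), each $f$ belongs to at most $M=(C\kappa^2H^p)^n$ of the sets $\mathcal B_X$. Hence
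$$\sum_X\Pr(f\in\mathcal B_X)\le M.\tag{14}$$

Let $f\in\mathcal A_X$, and choose $\pi_0\in X$ with $Z(\pi_0)\le Z^*+\eta$. Adding $\theta P^X_{ik}$ to each flow adds $\theta\Psi_X$ to the objective. Let $\pi'=\pi^*(f+\theta P^X)$. With $Z$ still denoting cost under $f$, Lemma 2(a) gives
$$Z(\pi')+\theta\Psi_X(\pi')\le Z(\pi_0)+\theta\Psi_X(\pi_0)\le Z(\pi')+\eta+\theta pnw.$$
Thus
$$f\in\mathcal A_X\quad\text{implies}\quad f+\theta P^X\in\mathcal B_X.\tag{15}$$

This change of flows translates $\gamma$ by $\xi=(\theta P^X_{ik}/\sigma)_{i<k}$. The squared Frobenius norm of an orthogonal projection is its rank, so
$$|\xi|^2\le\theta^2r_w/\sigma^2=n/L.$$
By (15), the formula for a translated normal density, and Hölder's inequality with exponent $L$,
$$\Pr(f\in\mathcal A_X)\le\mathbb E\bigl[\mathbf 1_{\mathcal B_X}(f)\,e^{\xi\cdot\gamma-|\xi|^2/2}\bigr]\le\Pr(f\in\mathcal B_X)^{1-1/L}\,e^{(L-1)|\xi|^2/2}.$$
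The last factor is at most $e^{n/2}$. Sum over the at most $n^n$ nodes, using Hölder's inequality again together with (14):
$$\sum_X\Pr(f\in\mathcal A_X)\le e^{n/2}(n^n)^{1/L}M^{1-1/L}\le(2\sqrt e)^nM.$$
Enlarging $C$ completes the proof. ∎

It remains to check that the error of our bounds is small enough for Theorem 3.

PROOF OF THEOREM 1: Fix a node of width $w$ and an axis other than the first. At most $nN_w/2$ pairs of plants share a slab. Since $\mathbb Ee^{\gamma_{ik}^2/4}=\sqrt2$, the sum of $\gamma_{ik}^2$ over these pairs exceeds $20nN_wL$ with probability at most
$$2^{nN_w/4}e^{-5nN_wL}\le n^{-4n}.$$
There are at most $p(2L+1)n^n$ choices of node and axis. With probability at least $1-n^{-n}$, therefore, none of these sums exceeds its threshold.

In that event $f_{ik}^2\le2+2\gamma_{ik}^2$ gives $\Phi(X)^2\le82pnN_wL$ at every node. By (4),
$$e(X)\le\eta_w:=C_1L^{5/2}nw\sqrt{N_w}.$$
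By (6), the live nodes are among those counted in Theorem 3 with $\eta=4\eta_w$. For this value, (13) and (2) give
$$H=p+\frac{4C_1L^3}{\sigma}\sqrt{\frac{r_wN_w}{n}}\le\frac{C_2\kappa L^3}{\sigma}.$$
The width has cancelled. The event therefore contributes at most $(C_3\kappa^{p+2}L^{3p}\sigma^{-p})^n$ to the expected number of live nodes at each level.

A live node costs $2^{O(n)}$ steps for the evaluation of its children. At the last level it costs instead the enumeration of the permutations counted in (3). This gives the stated bound.

Outside the event the whole search still takes at most $2^{O(n)}n^n$ steps, which adds only $2^{O(n)}$ to the expectation. ∎

## V. A SINGLE-ASSIGNMENT ALGORITHM FOR UNSTRUCTURED PROBLEMS

Without geometry there are no regions to halve. We return to single assignments, but arrange the tree so that the cost already incurred, taken pro rata, is a valid bound. The parent rule is a weighted form of the one Uno [19] used to list dense subgraphs. The exponent $1/4$ arises as it does for cliques in random graphs [1, 14].

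A node $Q$ is now a set of $h\ge2$ compatible assignments. Let $Z(Q)$ be the sum of its pair costs, and put
$$B(Q)=Z(Q)\binom n2\Big/\binom h2.$$
Nodes with $h=2$ are children of the root. For $h\ge3$, the parent of $Q$ is obtained by deleting the assignment with the greatest total pair cost within $Q$, ties being broken by plant number.

These totals sum to $2Z(Q)$, so the parent costs at most $(h-2)Z(Q)/h$. Hence
$$B(\text{parent of }Q)\le B(Q).\tag{16}$$
At a complete assignment $B=Z$. Thus $B(Q)$ is a lower bound on every solution below $Q$ in this tree, although not on every solution containing $Q$. The children of $Q$ are found by trying all one-assignment extensions and checking their parents.

Let $\bar s$ be the largest absolute pair cost. For $l=0,1,\dots,n-1$, search the tree depth first, discarding the nodes with
$$B(Q)>t_l:=-\bar s\tbinom n2+l\bar sn.$$
Stop after the first pass which reaches a complete assignment, and return the best one found. By (16), a pass finds every solution of cost at most $t_l$, so the procedure is reliable. It uses polynomial storage, and its last threshold is at most $Z^*+\bar sn$.

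PROOF OF THEOREM 2: Before searching, subtract the means from the pair costs in case (a), and from the flows and distances separately in case (b). The costs of all permutations change by the same amount. For the analysis, scale the variances to one and put
$$v=\tbinom n2,\qquad\Delta=\sqrt{2v\ln n!}.$$
Constants may now depend on the distributions.

In case (b) we first fix the distances. With probability tending to one, the following hold uniformly over all sets $J$ of locations and all permutations $\rho$ of the locations:
$$\sum_{\{j,q\}\subseteq J}d_{jq}^2=\tbinom{|J|}2+o(n^2),\qquad\sum_{j<q}d_{jq}d_{\rho(j)\rho(q)}=\tbinom{\operatorname{fix}\rho}2+o(n^2).$$
Here $\operatorname{fix}\rho$ is the number of fixed points. Indeed, the expectations are within $n$ of the displayed binomial coefficients. Each distance enters at most two terms, so by the bounded differences inequality a deviation of $n^{7/4}$ has probability $e^{-\Omega(n^{3/2})}$. A union bound applies.

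In both cases $Z(Q)$ and $Z(\pi)+Z(\pi')$ are now sums of independent, centered, uniformly bounded terms. If $|Q|=\alpha n$, and if $\pi$ and $\pi'$ agree on $\beta n$ plants, then
$$\operatorname{Var}Z(Q)=(\alpha^2+o(1))v,\qquad\operatorname{Var}\bigl(Z(\pi)+Z(\pi')\bigr)=(2+2\beta^2+o(1))v.$$
For such a sum $Y$, Kolmogorov's exponential bounds [16, Theorem 5.2.2] give
$$\ln\Pr(Y\le-x)=-(1+o(1))\frac{x^2}{2\operatorname{Var}Y},\tag{17}$$
uniformly as $x^2/\operatorname{Var}Y\to\infty$ and $x/\operatorname{Var}Y\to0$.

We first show that $Z^*\le-(1-o(1))\Delta$ with probability tending to one. Estimates of this kind are known for random graph alignment [5]. We use the combination of second moment and concentration due to Frieze [7].

Let $U$ count the permutations of cost at most $-\Delta$. By (17), $\mathbb EU\ge(n!)^{-o(1)}$. At most $(n!)^{2-\beta+o(1)}$ ordered pairs of permutations agree on $\beta n$ plants. Applying (17) to their sum, we find that both are counted with probability at most $(n!)^{-2/(1+\beta^2)+o(1)}$. Since
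$$2-\beta-\frac2{1+\beta^2}=-\frac{\beta(1-\beta)^2}{1+\beta^2}\le0,$$
we have $\mathbb EU^2\le(n!)^{o(1)}$. Therefore
$$\Pr(Z^*\le-\Delta)\ge(\mathbb EU)^2/\mathbb EU^2\ge(n!)^{-o(1)}.\tag{18}$$

As a function of the independent bounded data, $Z^*$ is concave with Euclidean Lipschitz constant $O(n)$. By Talagrand's inequality [18], it differs from its median by at least $y$ with probability at most $4e^{-\Omega(y^2/n^2)}$. Comparison with (18) puts the median at or below $-(1-o(1))\Delta$. A second application proves the claim.

With probability tending to one, every node of every pass which is not discarded thus satisfies $B(Q)\le-(1-\epsilon_n)\Delta$, for a fixed sequence $\epsilon_n\to0$. There are at most $2^nn^{\alpha n}$ partial assignments of size $\alpha n$. For $\alpha<1/4$ this count is already small enough. For $\alpha\ge1/4$ the condition requires $Z(Q)\le-(\alpha^2-o(1))\Delta$. By (17), the expected number meeting it is at most
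$$(n!)^{\alpha-\alpha^2+o(1)}\le(n!)^{1/4+o(1)}.$$
Each such node costs polynomially many steps. Summing over sizes and passes and applying Markov's inequality completes the proof. ∎

## VI. CONCLUDING REMARKS

Two reliable procedures have been discussed, and in both the choice of tree is decisive. For rectilinear layouts, locating all plants approximately before locating any exactly lets the error of the bound fall in step with the resolution of the search. For unstructured problems, ordering the assignments by their contribution to cost makes a pro rata bound valid. Both procedures encounter every optimal solution, and the first produces feasible solutions and lower bounds at every level.

The results are asymptotic, and no claim is made about computing times at present problem sizes. Theorem 1 is not a worst-case bound. Its proof uses normal errors, rectilinear distances and evenly spread locations, and it does not cover Euclidean distances or arbitrary point sets. It also remains open whether its logarithmic factors can be removed, and whether the exponent $1/4$ in Theorem 2 can be lowered.
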